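# A Sharp Threshold for Noise Covariates in Joint Latent Space Modeling of Sparse Network Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint latent space models estimate node positions from a network and its node covariates together. When the fitted positions are then used to screen the covariates, the first fit necessarily includes the irrelevant ones. We ask how many such covariates it can absorb. For sparse networks with $n$ nodes, degrees of order $d$ and covariate weight $\Lambda$, the threshold for balanced binary noise covariates is
$$q_c=\frac{\kappa d^2}{\Lambda(\log 2-1/4)},$$
where $\kappa$ is an explicit functional of the latent distribution. Below $q_c$, the unconstrained estimator exists and is uniformly consistent, and group lasso screening recovers the active set exactly. At any fixed multiple of $q_c$ greater than one, every nearly optimal fit places some node at a distance of order at least $\sqrt n$. For one latent dimension and degrees $o(n^{1/4})$, just above $q_c$, no minimizer exists and the group lasso eventually retains every covariate along every minimizing sequence. A loose cap on the positions restores consistency and exact selection at any fixed multiple of $q_c$.

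## 1. Introduction

Studies of social and contact networks often record many attributes for each participant but observe few ties. Latent space models summarize the ties by a position for each node (Hoff et al., 2002; Ma et al., 2020). The joint model of Zhang et al. (2022) lets the attributes inform those positions too, which is attractive when ties are scarce.

Many recorded attributes have no relation to the network. Crenshaw et al. (2026) therefore fit the joint model to all covariates and then screen the covariates by a group lasso on the fitted positions. Their error bounds depend on the number of covariates only through its logarithm, provided that the first-stage positions are uniformly accurate. That accuracy is an assumption, and the first stage is fitted to the same noise that the second stage is meant to remove.

Existing theory does not say when the assumption holds. Li et al. (2023) prove uniform consistency for network-only maximum likelihood, for degrees as small as a power of $n$, and Tian et al. (2026) relax their spectral conditions. These results concern a constrained likelihood, as do those of Chen, Li and Zhang (2019) for binary item factor analysis. The effect of unrestricted designs on a single logistic regression was studied by Chardon et al. (2026), who determine the worst-case likelihood ratio up to constants. They also note that, for random labels, a saturated design gains $\log 2$ per parameter, compared with the classical value $1/2$. In the joint model the design is itself estimated, and the network determines the price of distorting it.

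We show that the cheapest profitable distortion is to eject one node. Its neighbors are moved to the edge of the latent cloud, at a cost of order $d$ each. A hyperplane then separates them from its non-neighbors, so the node can move to infinity at no further cost. There it has full leverage, and the fit of each noise covariate improves by $\log2-1/4$ on average. The gain exceeds the cost once the number of noise covariates is of order $d^2$, however many nodes there are. The effect combines incidental parameters (Neyman and Scott, 1948) with separation (Albert and Anderson, 1984).

Our contributions are threefold. First, we determine the threshold, including its constant, in every fixed latent dimension. Second, we prove existence, uniform consistency and exact selection below it, with no bound on the parameters and with degrees as small as a power of $\log n$. Third, we show that screening can fail completely above it, and we give a remedy.

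## 2. Model

### 2.1 Model Set Up and Notation

Node $i$ has parameter $w_i=(a_i,Z_i)\in\mathbb R\times\mathbb R^k$, where $Z_i$ is its position and $\alpha_i=a_i+\frac12\log(d/n)$ is its sociability. A *fit* is an $n\times(k+1)$ matrix $w$ with rows $w_i$. A star denotes a true value. Write $u_i=(1,Z_i)$ and
$$\theta_{il}=\log(d/n)+a_i+a_l+Z_i^\top Z_l .$$
Given $w^*$, the edges $A_{il}=A_{li}$ and the binary covariates $Y_{ij}$, $j=1,\dots,q$, are independent, with
$$\operatorname{logit}\Pr(A_{il}=1)=\theta^*_{il},\qquad \operatorname{logit}\Pr(Y_{ij}=1)=\gamma_j^*+\beta_j^{*\top}Z_i^* .$$
The active set is $S=\{j:\beta^*_j\ne0\}$, and there are $q_0=q-|S|$ noise covariates.

We put $y_{ij}=2Y_{ij}-1$ and $\ell(t)=\log(1+e^{-t})$. The Euclidean, Frobenius and operator norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_{\rm op}$.

### 2.2 Estimation

**Initial Estimation.** The first stage minimizes $L_A+\Lambda L_Y$, the weighted sum of the two negative log-likelihoods. Profiling out the regression coefficients gives
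$$F(w)=L_A(w)+\Lambda\sum_{j=1}^q\inf_{b\in\mathbb R^{k+1}}\sum_{i=1}^n\ell(y_{ij}b^\top u_i),\qquad L_A(w)=\sum_{i<l}\ell\{(2A_{il}-1)\theta_{il}\}.$$
This objective is unchanged by the *rigid motions*
$$(a_i,Z_i)\mapsto(a_i-v^\top OZ_i-|v|^2/2,\ OZ_i+v),$$
where $O$ is orthogonal and $v\in\mathbb R^k$. The usual centering and diagonality conventions therefore do not restrict the fit.

Let $\operatorname{err}(w)$ be the minimum of $\max_i|w_i-w_i^*|$ over rigid motions of $w$. We call $w$ a *near-minimizer* if $F(w)\le\inf F+1$.

**Covariate Selection.** Given the fitted positions, the second stage minimizes, for each $j$,
$$n^{-1}\sum_i\ell\{y_{ij}(\gamma+\beta^\top Z_i)\}+\lambda|\beta|+\delta|\beta|^2 .$$
We take $\hat S=\{j:\hat\beta_j\ne0\}$, which sets the small numerical tolerance of Crenshaw et al. (2026) to zero. By the optimality condition at $\beta=0$, for every $\delta\ge0$,
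$$j\in\hat S\iff\Big|n^{-1}\sum_iZ_i(Y_{ij}-\bar Y_j)\Big|>\lambda. \tag{1}$$

## 3. Theoretical Results

We first define the threshold and then describe the estimator on each side of it. All proofs are in the appendix.

**Assumption 1 (Latent Distribution).** The $w_i^*$ are independent draws from a fixed, compactly supported law $\mu$, under which $Z_i^*$ has nonsingular covariance.

**Assumption 2 (Sparse Network).** $d/(\log n)^2\to\infty$ and $d\log n/\sqrt n\to0$.

**Assumption 3 (Covariates).** The weight $\Lambda>0$, the number of active covariates and their coefficients are fixed. The noise covariates are Bernoulli$(1/2)$, and $q_0=o(n)$.

Assumption 1 allows discrete or continuous positions and degree heterogeneity. The noise in Assumption 3 is the kind that Crenshaw et al. (2026) add to their village data.

### 3.1 The Threshold

For $v=(a,z)$ and $v'=(a',z')$, let $W(v,v')=\exp(a+a'+z^\top z')$. Moving one node from $v$ by $\Delta=(\Delta_a,\Delta_z)$ raises the network loss by about $dK(v,\Delta)$, where
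$$K(v,\Delta)=\int W(v,v')\,\phi(\Delta_a+\Delta_z^\top z')\,\mu(dv'),\qquad\phi(t)=e^t-1-t .$$
For a unit vector $e\in\mathbb R^k$, let $h(e)$ be the maximum of $e^\top z$ over the support of $\mu$. Define
$$\psi(v,e)=\min\{K(v,\Delta):e^\top(z+\Delta_z)\ge h(e)\},$$
$$\kappa=\min_{v_0\in\operatorname{supp}\mu,\ |e|=1}\int W(v_0,v)\,\psi(v,e)\,\mu(dv). \tag{2}$$
Thus $\kappa d^2$ is the least cost of moving all the neighbors of one node to the edge of the cloud. Assumption 1 and compactness give $0<\kappa<\infty$. Set
$$\Gamma=\log2-\tfrac14,\qquad q_c=\frac{\kappa d^2}{\Lambda\Gamma},$$
and suppose throughout that $q_0/q_c\to\omega\in[0,\infty]$.

The constant $\Gamma$ comes from the following inequality, in which the quadratic term represents the nodes that stay in the cloud.

**Proposition 1 (Gain from Leverage Points).** *Let $\zeta$ be standard normal in $\mathbb R^p$, and let $y_1,\dots,y_m$ be fair signs, all independent. For any $x_1,\dots,x_m\in\mathbb R^p$,*
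$$\Phi(x):=\mathbb E\min_b\Big\{\tfrac12|b-\zeta|^2+\sum_{i=1}^m\ell(y_ix_i^\top b)\Big\}\ge\frac m4 .$$
*If $|\sum_i\nu_ix_i|\le M$ for some unit vector $\nu\in\mathbb R^m$, then $\Phi(x)-m/4$ is at least a positive constant depending only on $(m,p,M)$.*

The $m$ points add $m\log2-\Phi(x)\le m\Gamma$ to the expected log-likelihood ratio. Hence no arrangement of ejected nodes gains more per node than a single node at infinity.

### 3.2 Below the Threshold

The positive constants $c,C$ in the theorems depend only on $\mu$, $\Lambda$, $\omega$ and the active coefficients.

**Theorem 1 (Consistency and Exact Selection).** *Under Assumptions 1–3 with $\omega<1$, with probability tending to one, $F$ attains its infimum and every minimizer $\hat w$ has the following properties.*

*(a) $\operatorname{err}(\hat w)=o(1)$, and $n^{-1}\|\hat w-w^*\|^2\le C/d$ after a rigid motion.*

*(b) $\hat S=S$ for all $\delta\ge0$ and all $\lambda$ with $C(\log d/n)^{1/2}\le\lambda\le c$.*

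The case $q=0$ gives existence and uniform consistency of the unconstrained network-only maximum likelihood estimator.

### 3.3 Above the Threshold

**Theorem 2 (Ejection).** *Under Assumptions 1–3, the following hold with probability tending to one.*

*(a) If $1<\omega<\infty$, every near-minimizer satisfies*
$$\max_i|Z_i-\bar Z|\ge c\sqrt n ,$$
*and $n^{-1}\|Z-Z^*\|^2\ge c$ after every rigid motion. Nevertheless, for each fixed $r>0$, some rigid motion puts all but $O(d)$ nodes within $r$ of their true parameters.*

*(b) If $\omega=\infty$, every near-minimizer satisfies $\operatorname{err}(w)\ge c$.*

The bounds of Crenshaw et al. (2026) contain the term $\delta_\infty^2$, where $\delta_\infty$ bounds the first-stage error. In case (a), this term is at least of order $n$.

**Theorem 3 (Failure of Screening).** *Under Assumptions 1–3, let $k=1$ and $d=o(n^{1/4})$. There is $\omega_0>1$ such that, for $1<\omega<\omega_0$, the following hold with probability tending to one.*

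*(a) $F$ has no minimizer. Along any minimizing sequence, after rigid motions, one position diverges while all the others stay within $d\log n$ of the origin.*

*(b) Along any such sequence, for any given $\lambda$ and $\delta$, eventually $\hat S=\{1,\dots,q\}$. If the positions are first rescaled to unit variance and $\lambda\ge2n^{-1/2}$, then eventually $\hat S=\emptyset$.*

**Corollary 1.** *Under Assumptions 1–3, minimize $F$ subject to $\max_i|Z_i-\bar Z|\le M_n$, where $M_n\to\infty$ and $M_n=o(\sqrt n)$. Then the conclusions of Theorem 1 hold for every $\omega<\infty$.*

## 4. A Worked Example

Let $k=1$, $a_i^*=0$ and $Z_i^*=\pm z$ with equal probability. The cheapest move ejects a node at $+z$ in the positive direction. Only its neighbors at $-z$ need to move, and their optimal displacement is $(0,2z)$, for which $K=2z^2\sinh z^2$. Hence
$$\kappa=\tfrac12z^2(1-e^{-2z^2}).$$
For $z=1$ the average degree is $\bar d\sim d\cosh1$, and $q_c\approx0.41\,\bar d^{\,2}/\Lambda$. With the weight $\Lambda=0.1$ used by Crenshaw et al. (2026), the threshold is about four times the squared average degree. This is an asymptotic calculation, and we have not tested it by simulation.

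## 5. Discussion

The number of noise covariates that the joint estimator tolerates is set by the degree of the network. Recruiting more nodes at the same degree does not increase it. The failure at the threshold involves only $O(d)$ nodes, so summaries that average over node pairs may not reveal it. Inspecting the largest fitted position does, and Corollary 1 shows that capping the positions prevents it.

Our analysis has several limitations. It concerns global minimization of the summed objective, and a gradient method may instead stop at a well-behaved local minimum. Theorems 1 and 2 hold in every fixed dimension, but we prove failure of screening only for $k=1$ and in a window above the threshold. The first claim of Theorem 3(b) also uses a zero tolerance for the fitted coefficients. Finally, bounded degrees, unbalanced noise covariates and growing active sets are not covered.

## Appendix 1

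### A.1 Notation and Preliminary Facts

Statements about fits hold with probability tending to one, simultaneously for all the fits concerned, and $o(\cdot)$ terms are uniform over those fits. A small radius $r>0$ is fixed before $n\to\infty$. The constants $c_r,C_r$ and the $o(\cdot)$ terms may depend on $r$, while $c,C$ do not. Constants in the lemmas are uniform over bounded ranges of $\omega$.

For a set $J$ of nodes, let
$$Q_J(w)=\sum_{j\in S}\inf_b\sum_{i\in J}\ell(y_{ij}b^\top u_i),\qquad G_J(w)=\sum_{j\notin S}\sup_b\sum_{i\in J}\{\log2-\ell(y_{ij}b^\top u_i)\}.$$
We omit $J$ when it contains all nodes. Up to an additive constant,
$$F=F_0-\Lambda G,\qquad F_0=L_A+\Lambda Q,$$
and $0\le G\le G_J+G_{J^c}$.

Let $U$ have rows $u_i$, let $P$ be the matrix of fitted edge probabilities with zero diagonal, and put $E=A-P^*$. Then $\nabla L_A=(P-A)U$. The infinitesimal rigid motions at $w$ are the matrices $U\Omega$ with $\Omega$ skew-symmetric.

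The function $K$ is smooth and convex in $\Delta$, and $K\ge c\min(|\Delta|^2,|\Delta|)$ on the support of $\mu$. The minimizers defining $\psi$ are therefore bounded, $\psi$ is Lipschitz, and shifting its constraint by $\eta\le1$ changes it by at most $C\eta$.

We use four further facts.

**(F1)** $\|E\|_{\rm op}\le C\sqrt d$. This holds for any graph with independent edges of probability $O(d/n)$ and $d\ge\log n$ (Lei and Rinaldo, 2015, Theorem 5.2). An $n\times q_0$ matrix of independent fair signs, with $q_0\le n$, has operator norm at most $C\sqrt n$ (Vershynin, 2018, Theorem 4.4.5).

**(F2)** All degrees lie in $[cd,Cd]$, and any two nodes have at most $C\log n$ common neighbors. Uniformly in $i$ and $e$,
$$\sum_lA_{il}\psi(w_l^*,e)=d\int W(w_i^*,v)\psi(v,e)\,\mu(dv)+o(d).$$
These follow from Bernstein's inequality, the law of large numbers and a finite net.

**(F3)** There is a small constant $r_0$ with the following property. Suppose that $J$ omits $o(n)$ nodes and $|w_l-w_l^*|\le r_0$ on $J$. Then $\sum_Ju_lu_l^\top\succeq cn\,\mathrm{Id}$. For $j\in S$, the logistic loss on $J$ has its minimizer within $1/2$ of the true coefficients, and has Hessian at least $cn\,\mathrm{Id}$ within distance $1$ of them. The minimizer is consistent if $\sum_J|w_l-w_l^*|=o(n)$.

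To see this, note that on that unit ball the average loss is within $Cn^{-1}\sum_J|w_l-w_l^*|+o(1)$ of the strongly convex population loss, and use convexity.

**(F4)** Any $M$ real polynomials of degree at most two in $V$ variables realize at most $\{C(1+M/V)\}^V$ sign vectors in $\{-,0,+\}^M$ (Warren, 1968; Pollack and Roy, 1993).

### A.2 Proof of Proposition 1

**Step 1: Random Hinges.** If $\xi$ is standard logistic, then $\ell(t)=\mathbb E(\xi-t)_+$. With independent copies $\xi_i$,
$$\Phi(x)\ge\mathbb E\min_b\Big\{\tfrac12|b-\zeta|^2+\sum_i(\xi_i-y_ix_i^\top b)_+\Big\}.$$
Let $b$ be the minimizer on the right, and put $t_i=y_ix_i^\top b$ and $\mathcal M=\{i:t_i=\xi_i\}$. Then $b-\zeta=\sum_ip_iy_ix_i$, where $p_i\in[0,1]$ equals one if $t_i<\xi_i$ and zero if $t_i>\xi_i$. For almost every $\xi$, the vectors $x_i$, $i\in\mathcal M$, are linearly independent, since a dependence would force a linear relation among the $\xi_i$. In particular, the $p_i$ are unique.

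**Step 2: Gaussian Integration by Parts.** The map $\zeta\mapsto b$ is a proximal map and hence Lipschitz. Where the signs of all the $t_i-\xi_i$ are fixed, it is a translation followed by projection onto an affine space of codimension $|\mathcal M|$. So $\zeta-b$ has divergence $|\mathcal M|$ almost everywhere, as in the degrees-of-freedom calculation of Li and Zhu (2008). Stein's (1981) identity gives $\mathbb E\,\zeta^\top(\zeta-b)=\mathbb E|\mathcal M|$.

Now $|b-\zeta|^2=\zeta^\top(\zeta-b)+\sum_ip_it_i$ and $p_it_i=p_i\xi_i-(\xi_i-t_i)_+$. Therefore
$$\Phi(x)\ge\tfrac12\sum_i\mathbb E\{1(t_i=\xi_i)+p_i\xi_i+(\xi_i-t_i)_+\}.$$

**Step 3: One Point at a Time.** Condition on everything except $\xi_i$. The minimum value is convex in $\xi_i$ with subgradient $p_i$. Hence $p_i$ is nondecreasing in $\xi_i$, and $\mathbb E\,p_i\xi_i\ge0$.

Let $t^0$ and $t^1$ be the values of $t_i$ when the $i$th hinge is replaced by $0$ and by $\xi_i-y_ix_i^\top b$, respectively. Neither depends on $\xi_i$. By convexity, $t_i>\xi_i$ exactly when $t^0>\xi_i$. Likewise $t_i<\xi_i$ exactly when $t^1<\xi_i$, and then $t_i=t^1$.

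Writing $\pi$ for the conditional probability that $t^1<\xi_i$, the conditional mean of $(\xi_i-t_i)_+$ is
$$\ell(t^1)=-\log(1-\pi)\ge\pi+\pi^2/2.$$
Unconditionally, $t^0$ is symmetric because of the factor $y_i$, so $\Pr(t_i\le\xi_i)=\Pr(t^0\le\xi_i)=1/2$. By Jensen's inequality,
$$\Phi(x)\ge\frac m4+\frac14\sum_i\Pr(t_i<\xi_i)^2 .$$

**Step 4: Strictness.** Consider the event that $|\zeta|\le1$ and that $y_i\nu_i\ge0$ and $\xi_i\in[H,H+1]$ for all $i$. If every $t_i\ge\xi_i$, then $M|b|\ge\sum_i|\nu_i|t_i\ge H$. For large $H=H(m,M)$ the objective is then at least $(H/M-1)^2/2$, which exceeds its value at $b=0$. So some $t_i<\xi_i$ on this event, whose probability is bounded below in terms of $(m,p,M)$. ∎

### A.3 Localization of the Fit

**Lemma 1 (Global Bounds).**

*(a) For all nonempty $J$ and all $w$, $G_J(w)\le C\{q_0\log(2|J|)+|J|\log n\}$.*

*(b) If $L_A(w)\le L_A(w^*)+O(n\log n)$, then after a rigid motion $\sum_i\min(|w_i-w_i^*|^2,1)=O(n\log n/d)$.*

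*Proof.* We use likelihood brackets in the manner of Wong and Shen (1995).

(a) Let $m=|J|$. For each noise entry in the rows $J$, round the fitted probabilities of both outcomes up to multiples of $1/m$. The rounded array is determined by the signs of at most $m^2q_0$ quadratics in $mk+q_0(k+1)$ variables. By (F4), there are at most $\exp\{C(m+q_0)\log(2m)\}$ arrays.

For each array, the rounded likelihood ratio against fair coins has mean at most $(1+2/m)^{mq_0}\le e^{2q_0}$. Apply Markov's inequality with an additional factor $n^{2m}$, and take a union bound over arrays and sets $J$.

(b) Round $P_{il}$ and $1-P_{il}$ up to multiples of $n^{-2}$, and call the first result $\bar P_{il}$. By (F4), there are at most $e^{Cn\log n}$ arrays. For each, the square root of the rounded likelihood ratio has mean at most
$$\prod_{i<l}\big\{1+n^{-2}-\tfrac12(\bar P_{il}^{1/2}-P_{il}^{*1/2})^2\big\}.$$
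Put $\varepsilon_{il}=\min(|\theta_{il}-\theta_{il}^*|,1)$. Markov's inequality and a union bound give, for all $w$,
$$L_A(w)-L_A(w^*)\ge c\,\frac dn\sum_{i<l}\varepsilon_{il}^2-Cn\log n .$$
Under the hypothesis, the average of $\varepsilon_{il}^2$ is thus $O(\log n/d)$.

Call a $(k+1)$-tuple of nodes *spread* if the $k\times k$ matrix whose rows are its true position differences has least singular value at least $c$. For small $c$, a fixed positive fraction of tuples are spread. Given three disjoint spread tuples and another node $l$, let $\varepsilon_l^2$ be the sum of the squared errors $\varepsilon_{ii'}^2$ over pairs among these $3k+4$ nodes. By averaging, we can choose the tuples so that $\sum_l\varepsilon_l^2=O(n\log n/d)$.

For disjoint pairs of nodes,
$$\theta_{il}-\theta_{il'}-\theta_{i'l}+\theta_{i'l'}=(Z_i-Z_{i'})^\top(Z_l-Z_{l'}).$$
Let $M_2,M_3$ be the fitted difference matrices of the second and third tuples. Let $v$ be a difference of two fitted positions from the first tuple and $l$. If $\varepsilon_l$ is below a small constant, then $M_2v$, $M_3v$ and $M_3M_2^\top$ are within $C\varepsilon_l$ of their true values. So is
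$$|v|^2=(M_2v)^\top(M_3M_2^\top)^{-1}M_3v.$$

Consequently one rigid motion puts the positions of the first tuple within $C\min_l\varepsilon_l$ of the truth. The distances from $l$ to that tuple then give $|Z_l-Z_l^*|\le C\varepsilon_l$. The three values of $\theta$ on a triangle formed by $l$ and two nodes of the tuple give $|a_l-a_l^*|\le C\varepsilon_l$. For larger $\varepsilon_l$, the truncated squared error is trivially at most $C\varepsilon_l^2$. Summing over $l$ proves (b). ∎

We next construct a reference fit that does not depend on the noise covariates. Let $\mathcal K=\{w:\max_i|w_i-w_i^*|\le r_0\}$, and let $\Pi$ be the orthogonal projection onto $\{U^*\Omega:\Omega^\top=-\Omega\}$.

**Lemma 2 (Reference Fit).** *For small $r_0$, everywhere on $\mathcal K$,*
$$\nabla^2F_0[\Delta,\Delta]\ge cd\|\Delta\|^2-Cd\|\Pi\Delta\|^2. \tag{3}$$
*There is a fit $\tilde w$, independent of the noise covariates, with $\nabla F_0(\tilde w)=0$, $F_0(\tilde w)\le F_0(w^*)$, and*
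$$\|\tilde w-w^*\|^2\le Cn/d,\qquad\max_i|\tilde w_i-w_i^*|=o(1),\qquad\max_i\Big|\sum_lE_{il}\tilde u_l\Big|=o(d).$$

*Proof.* The Hessian of $L_A$ in the direction $\Delta$ is
$$\sum_{i<l}P_{il}(1-P_{il})(\Delta_i^\top u_l+u_i^\top\Delta_l)^2+2\sum_{i<l}(P_{il}-A_{il})\Delta_{i,z}^\top\Delta_{l,z}.$$
By (F1), the second sum is at least $-C(r_0d+\sqrt d)\|\Delta\|^2$.

For the first sum, put $\Delta'=\Delta-\Pi\Delta$. The matrix $U^{*\top}\Delta'$ is symmetric, so
$$\|\Delta U^{*\top}+U^*\Delta^\top\|^2=2\|\Delta'U^{*\top}\|^2+2\|U^{*\top}\Delta'\|^2\ge cn\|\Delta'\|^2 .$$
Replacing $U^*$ by $U$ and deleting the diagonal loses at most $C(r_0n+1)\|\Delta\|^2$, and $P_{il}(1-P_{il})\ge cd/n$.

By (F3), $|\nabla_{w_i}Q|\le C$. Also $\|\nabla^2Q\|_{\rm op}\le C$, since $\nabla^2Q$ is a Schur complement whose position block is $O(1)$, mixed block is $O(\sqrt n)$ and coefficient block is at least $cn$. This proves (3).

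Following Li et al. (2023), we add a penalty along the rigid motions. For large $C_1$, the function $\bar F=F_0+C_1d\|\Pi(w-w^*)\|^2$ is $cd$-strongly convex on $\mathcal K$. Let $\tilde w$ be its minimizer there, so that $F_0(\tilde w)\le F_0(w^*)$. Since $\|\nabla\bar F(w^*)\|\le C\sqrt{nd}$, we have $\|\tilde w-w^*\|^2\le Cn/d$.

We now use a leave-one-out argument (see Chen, Fan, Ma and Wang, 2019). Let $w^{(i)}$ minimize $\bar F+\sum_lE_{il}\theta_{il}$ over $\mathcal K$. This objective does not involve row $i$ of $A$, and its gradient differs from $\nabla\bar F$ by at most $Cd$. Hence $\|\tilde w-w^{(i)}\|\le C$. By Bernstein's inequality and (F1),
$$\Big|\sum_lE_{il}\tilde u_l\Big|\le\Big|\sum_lE_{il}u_l^{(i)}\Big|+C\sqrt d\le C\sqrt{d\log n}.$$

Evaluate $\nabla_{w_i}\bar F$ with row $i$ at $w_i^*$ and the other rows at $\tilde w$. Apart from the sum just bounded, its terms total at most $C+Cdn^{-1/2}\|\tilde w-w^*\|\le C\sqrt d$. Strong convexity in row $i$ gives $|\tilde w_i-w_i^*|\le C(\log n/d)^{1/2}$.

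Thus $\tilde w$ is interior, and $\nabla F_0(\tilde w)=U^*\Omega$ for some skew-symmetric $\Omega$. Invariance of $F_0$ gives $\langle U^*\Omega,\tilde U\Omega\rangle=0$. Since $\|\tilde U-U^*\|=o(\sqrt n)$, this forces $\Omega=0$. ∎

Call $w$ *competitive* if $F(w)\le F(\tilde w)+1$. Every near-minimizer is competitive. For a competitive fit,
$$\mathcal E:=F_0(w)-F_0(\tilde w)\le\Lambda G(w)+1. \tag{4}$$
Fix a small $r\le r_0/2$. We always *align* $w$ by a rigid motion that minimizes
$$N=\sum_i\min(|\Delta_i|^2,r^2),\qquad\Delta_i=w_i-\tilde w_i .$$
By (4), Lemmas 1 and 2, and $0\le Q\le Cn$, we have $N\le Cn\log n/d=o(n)$. Define
$$B=\{i:|\Delta_i|>r\},\qquad X=\Big\{i\in B:\Big|\sum_{l\notin B}E_{il}u_l\Big|>r^2d\Big\}.$$
Let $w^\circ$ equal $\tilde w$ on $B$ and $w$ elsewhere, so that $N=\|w^\circ-\tilde w\|^2+r^2|B|$.

For $i\in B$, the loss on the pairs $(i,l)$ with $l\notin B$ is convex in $w_i$. Let $D_i$ be its value at $w_i$ minus its linear approximation at $\tilde w_i$. Its Hessian is at least $cd\,\mathrm{Id}$ within distance one of $\tilde w_i$. By convexity, and by the law of large numbers together with $N=o(n)$ and $d/n\to0$,
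$$D_i\ge cd\min(|\Delta_i|^2,|\Delta_i|),\qquad D_i=dK(w_i^*,\Delta_i)+o(d)\ \text{ for bounded }\Delta_i. \tag{5}$$
Finally, let $\Xi$ be the network loss of $w$ on pairs that meet $X$, plus the nonnegative quantity $\Lambda\{Q(w)-Q_{B^c}(w)\}$.

**Lemma 3 (Cost of Displacement).** *For competitive fits, $|X|\le C_rN/d$, and*
$$F_0(w)-F_0(w^\circ)\ge(1-Cr)\sum_{i\in B\setminus X}D_i+\Xi-Cd|X|\log n-o(d)|B|, \tag{6}$$
$$\mathcal E\ge cdN,\qquad\mathcal E\ge(1-Cr)\sum_{i\in B\setminus X}D_i+\Xi. \tag{7}$$

*Proof.* The matrix with rows $u_l1(l\notin B)-\tilde u_l$ has squared norm at most $C_rN$. By Lemma 2, its product with $E$ has norm at least $r^2d/2$ in each row of $X$. So (F1) gives $|X|\le C_rN/d$.

To prove (6), we compare $w$ and $w^\circ$ on four groups of terms.

- For $i\in B\setminus X$, the loss on pairs $(i,l)$, $l\notin B$, has gradient at $\tilde w_i$ of norm at most $r^2d+o(d)$. Since $D_i\ge crd|\Delta_i|$, this loss is larger at $w$ by at least $(1-Cr)D_i$.
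- For $i\in X$, the same loss at $w^\circ$ is at most $Cd\log n$.
- By (F1), $B$ contains at most $C(d|B|^2/n+\sqrt d|B|)$ edges. Since $|B|\le C_rn\log n/d$, the loss of $w^\circ$ inside $B$ is at most $C_r|B|(\log^2n+\sqrt d\log n)=o(d)|B|$.
- By (F3), $Q(w^\circ)\le Q_{B^c}(w)+C|B|$.

Adding these bounds proves (6).

Because $w$ is aligned, the identity minimizes $\sum_{i\notin B}|\Delta_i|^2$ over rigid motions, with $B$ held fixed. Hence $w^\circ-\tilde w$ is orthogonal to $U^\circ\Omega$ for every skew-symmetric $\Omega$. As $\|U^\circ-U^*\|=o(\sqrt n)$, we get $\|\Pi(w^\circ-\tilde w)\|=o(\|w^\circ-\tilde w\|)$. Then (3) gives
$$F_0(w^\circ)-F_0(\tilde w)\ge cd\|w^\circ-\tilde w\|^2.$$
Add this to (6). The negative terms are $o(dN)$, whereas $d\|w^\circ-\tilde w\|^2+\sum_{B\setminus X}D_i\ge cdN$. They can therefore be absorbed, which proves (7). ∎

### A.4 The Gain and the Price of Ejection

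Let $\Sigma=\frac14\mathbb E\,u_1^*u_1^{*\top}$, and define
$$x_i=(n\Sigma)^{-1/2}u_i,\qquad\zeta_j^J=\tfrac12\sum_{i\in J}y_{ij}x_i,\qquad V_J(b)=\sum_{i\in J}\log\cosh(x_i^\top b/2).$$
In these coordinates, the gain of noise covariate $j$ on $J$ is $\sup_b\{b^\top\zeta_j^J-V_J(b)\}$. In this subsection, sums over $j$ run over the noise covariates.

Let $\tilde\zeta_j$ be the score computed from all rows of $\tilde w$. Given $\tilde w$, these scores are independent and uniformly sub-Gaussian, with covariance $\mathrm{Id}+o(1)$. Using $\log\cosh t\le t^2/2$,
$$\sum_j|\tilde\zeta_j|^2=q_0(k+1)+o(q_0+d^2),\qquad G(\tilde w)\ge\tfrac12q_0(k+1)-o(q_0+d^2). \tag{8}$$
When $\omega<\infty$, we also have $\sum_j|\tilde\zeta_j|^4\le Cd^2$ and $\max_j|\tilde\zeta_j|\le C\sqrt{\log d}$.

For a competitive fit and $J\supseteq B^c$, (F1) gives
$$\sum_j|\zeta_j^{B^c}-\tilde\zeta_j|^2\le C_rN,\qquad|\zeta_j^J-\zeta_j^{B^c}|\le Cn^{-1/2}\sum_{i\in J\cap B}|u_i|. \tag{9}$$
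Moreover $V_J(b)\ge V_{B^c}(b)=\{1+o(1)\}|b|^2/2$ for $|b|=o(\sqrt n)$. By convexity,
$$G_J\le\{\tfrac12+o(1)\}\sum_j|\zeta_j^J|^2\quad\text{whenever }\max_j|\zeta_j^J|=o(\sqrt n). \tag{10}$$

**Lemma 4 (Gain).** *Let $\omega<\infty$. Competitive fits satisfy*
$$|X|\le C_r,\qquad\Xi\le\mathcal E\le C_rd^2,\qquad N+\sum_{i\in B\setminus X}|\Delta_i|\le C_rd. \tag{11}$$
*If $I\subseteq X$, $m=|I|$ and $\eta=n^{-1/2}\max_{i\notin I}|Z_i|\le1$, then*
$$G(w)-G(\tilde w)\le q_0\{m\log2-\Phi(x_I)\}+C_r\eta d^2+o(d^2). \tag{12}$$

*Proof.* Apply (9) and (10) to $B^c$, and Lemma 1(a) to $B$. This gives $G\le C_r(d^2+N)\log n$. By (4) and (7), $\mathcal E\le C_rd^2\log n$. Lemma 3 and (5) then give $|X|\le C_r\log n$ and
$$N+\sum_{B\setminus X}|u_i|\le C_rd\log n=o(\sqrt n).$$
Now apply (9) and (10) to $X^c$, and Lemma 1(a) to $X$. We obtain
$$c_rd^2|X|\le\mathcal E\le Cd^2\log(2+2|X|).$$
So $|X|\le C_r$, and (11) follows from (5) and (7).

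Put $\zeta_j=\zeta_j^{I^c}$. By (9) and (11), $\sum_j|\zeta_j-\tilde\zeta_j|^2\le C_r\eta^2d^2+o(d^2)$. The gain of covariate $j$ is concave in $b$, vanishes at zero, and is negative on the sphere of radius $4(|\zeta_j|+m+1)=o(\sqrt n)$. Its maximizer therefore satisfies
$$|b_j|\le4(|\zeta_j|+m+1). \tag{13}$$
Define
$$H_x(\zeta,y)=\sup_b\Big[b^\top\zeta-\tfrac12|b|^2+\sum_{i\in I}\{\log2-\ell(y_ix_i^\top b)\}\Big].$$
By (13) and the Cauchy–Schwarz inequality,
$$G(w)\le\sum_jH_x(\tilde\zeta_j,y_{Ij})+C_r\eta d^2+o(d^2).$$

We have $0\le H_x\le|\zeta|^2/2+m\log2$. The bound (13) also applies to the maximizer in $H_x$, so these functions are locally Lipschitz in $\zeta$, uniformly in $x$. After multiplication by a continuous cutoff in $|\zeta|$, they form a totally bounded class in the supremum norm. The fourth-moment bound makes the part removed by the cutoff an arbitrarily small multiple of $d^2$.

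For fixed $I$, the pairs $(\tilde\zeta_j,y_{Ij})$ are conditionally independent. They converge in law, uniformly in $I$, to a standard normal vector and independent fair signs. For each function in a finite net, Hoeffding's inequality bounds the probability of a deviation $\epsilon d^2$ by $2e^{-c'd^2}$, for some $c'>0$. A union bound over the at most $n^{C_r}$ sets $I$ gives, uniformly in $I$ and $x$,
$$\sum_jH_x(\tilde\zeta_j,y_{Ij})=q_0\{\tfrac12(k+1)+m\log2-\Phi(x_I)\}+o(d^2).$$
Subtracting (8) proves (12). ∎

From now on, unless stated otherwise, we take
$$T=d\log n,\qquad I=\{i:|Z_i|>T\},\qquad m=|I|.$$
When $\omega<\infty$, (11) gives $I\subseteq X$, and the corresponding $\eta$ is $o(1)$.

**Lemma 5 (Price).** *If $\omega<\infty$, competitive fits satisfy $\mathcal E\ge m(\kappa-Cr)d^2$.*

*Proof.* For $i\in I$, write $Z_i=Re$ with $|e|=1$ and $R>T$. For some $\tau$,
$$\theta_{il}=a_l+R(e^\top Z_l-\tau).$$
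The loss on row $i$ is at most $\Xi\le C_rd^2=o(n)$.

Uniformly in $e$, at least $c_rn$ nodes outside $B$ have $e^\top Z_l^*\ge h(e)-r$, as one sees by covering the support of $\mu$ with finitely many small balls. These nodes have $e^\top Z_l\ge h(e)-3r$, and all but $Cd$ of them are non-neighbors of $i$. The bound on the row loss forces $\tau\ge h(e)-4r$.

By (5), choose $C_0$, independent of $r$, so that $|\Delta_l|>C_0$ implies $D_l\ge d\max\psi$. A neighbor with $|\Delta_l|\le C_0$ and $e^\top Z_l\le h(e)-5r$ contributes at least $Rr-C$ to the row loss. There are therefore only $o(d)$ such neighbors.

Set $D_l=0$ for $l\notin B$. Every remaining neighbor satisfies
$$D_l\ge d\{\psi(w_l^*,e)-Cr\}.$$
For $l\in B$ this follows from (5) and the definition of $\psi$. For $l\notin B$ it holds because $e^\top Z_l^*\ge h(e)-7r$, so that $\psi(w_l^*,e)\le Cr$.

Discard also the neighbors that lie in $X$ or are adjacent to another node of $I$. By (F2) and (11), there are $o(d)$ of these. By (F2) and (2), the sum of $D_l$ over the neighbors that are left is at least $(\kappa-Cr)d^2$. These sets of neighbors are disjoint for different $i\in I$, so (7) completes the proof. ∎

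**Lemma 6 (Ejecting One Node).** *For every $\omega$,*
$$\inf F\le F(\tilde w)+\kappa d^2-\Lambda\Gamma q_0+o(d^2+q_0).$$

*Proof.* Fix a small $\epsilon>0$. Choose $(v_0,e)$ that attains (2) within $\epsilon$ and has $e^\top\beta_j^*\ne0$ for all $j\in S$. Without looking at the noise covariates, choose a node $i$ with $|w_i^*-v_0|\le\epsilon$ and $y_{ij}e^\top\beta_j^*>0$ for all $j\in S$. A positive fraction of nodes qualify.

Starting from $\tilde w$, move each neighbor $l$ of $i$ by a bounded $\Delta_l$, so that
$$e^\top Z_l\ge h(e)+2\epsilon,\qquad K(w_l^*,\Delta_l)\le\psi(w_l^*,e)+C\epsilon.$$
Set $Z_i=Re$ and $a_i=-R\{h(e)+\epsilon\}$, and let $R\to\infty$ with the data fixed. The loss on row $i$ tends to zero.

For a neighbor $l$, the loss on its pairs with unmoved nodes has gradient $o(d)$ at $\tilde w_l$, by Lemma 2 and the common-neighbor bound. That loss thus rises by $dK(w_l^*,\Delta_l)+o(d)$. Pairs of neighbors include $O(d\log n)$ edges, and their loss changes by $o(d^2)$.

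Keep the active coefficients fitted at $\tilde w$. They are consistent, so their loss at node $i$ tends to zero, and their loss elsewhere rises by $O(d)$. By (F2), $F_0$ rises in the limit by at most $(\kappa+C\epsilon)d^2$.

For a noise covariate, let $\zeta_j$ be its score on the nodes other than $i$. Let $f$ be the unit vector along $\Sigma^{-1/2}(0,e)$. Every $b$ with $y_{ij}f^\top b>0$ fits node $i$ perfectly in the limit. Maximizing over this half-space shows that the limiting gain is at least
$$\log2+\{\tfrac12-o(1)\}\{|\zeta_j|^2-(y_{ij}f^\top\zeta_j)_-^2\}.$$
These variables are conditionally independent, with bounded variance and mean $(k+1)/2+\Gamma+o(1)$. Apply Chebyshev's inequality. By (8) and (10), $G(\tilde w)=q_0(k+1)/2+o(q_0+d^2)$. Since $\epsilon$ was arbitrary, the lemma follows. ∎

### A.5 Proof of Theorem 1 and Corollary 1

**Step 1: No Node Is Ejected.** For $\omega<\infty$ we have $\Lambda\Gamma q_0=\{\omega+o(1)\}\kappa d^2$. Lemmas 4 and 5 give, for every competitive fit,
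$$1\ge F(w)-F(\tilde w)\ge m\{(1-\omega)\kappa-Cr\}d^2+\Lambda q_0\{\Phi(x_I)-m/4\}-o(d^2). \tag{14}$$
If $\omega<1$ and $r$ is small, Proposition 1 forces $m=0$. Then (12) gives $\mathcal E=o(d^2)$. By Lemma 3, $N=o(d)$ and $X=\emptyset$.

**Step 2: Existence and Uniform Consistency.** By (5) and (6),
$$F_0(w)-F_0(w^\circ)\ge c_rd\sum_{i\in B}|\Delta_i|.$$
Use the coefficients $b_j$ fitted at $w$ also at $w^\circ$. Since $\ell$ is 1-Lipschitz, (13) gives
$$G(w)-G(w^\circ)\le Cn^{-1/2}\sum_{j\notin S}|b_j|\sum_{i\in B}|\Delta_i|\le Cd^2n^{-1/2}\sum_{i\in B}|\Delta_i| .$$
As $d=o(\sqrt n)$, we have $F(w^\circ)<F(w)$ unless $B=\emptyset$.

A minimizing sequence can thus be replaced by fits of the form $w^\circ$. These fits and their optimal regression coefficients are bounded, so a minimizer exists. Every minimizer has $B=\emptyset$ for each fixed small $r$, which proves $\operatorname{err}(\hat w)=o(1)$.

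**Step 3: Distance to the Reference Fit.** Let $\mathbf b$ be the matrix of noise coefficients $b_j$ at $\hat w$. By (13), $\|\mathbf b\|\le Cd$. With $\mathbf b$ fixed, the total gain is concave in the design $(x_i)$. By (F1), its gradient at the design of $\tilde w$ has norm at most $C(\sqrt n+\|\mathbf b\|)\|\mathbf b\|\le Cd\sqrt n$. The two designs differ by at most $C(N/n)^{1/2}$. Therefore
$$cdN\le\mathcal E\le\Lambda\{G(\hat w)-G(\tilde w)\}\le Cd\sqrt N .$$
So $N\le C$, and Lemma 2 completes part (a).

**Step 4: Selection.** By (9), $\max_{j\notin S}|\zeta_j|\le C\sqrt{\log d}$. The statistic in (1) is thus at most $C(\log d/n)^{1/2}$ for every noise covariate. For $j\in S$ it converges to $|\operatorname{cov}(Z_1^*,Y_{1j})|$. This limit is positive, because $\Pr(Y_{1j}=1\mid Z_1^*)$ is strictly increasing in the nondegenerate variable $\beta_j^{*\top}Z_1^*$. This proves part (b).

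**Step 5: The Capped Estimator.** The fits $\tilde w$ and $w^\circ$ satisfy the cap. An aligned competitive fit that satisfies it has $\max_i|Z_i|\le2M_n+C=o(\sqrt n)$. So (12), applied with $I=\emptyset$, gives $\mathcal E=o(d^2)$ for every finite $\omega$. Hence $X=\emptyset$, and Steps 2–4 apply unchanged. ∎

### A.6 Proof of Theorem 2

**Part (a).** By Lemma 6, a near-minimizer has $F(w)-F(\tilde w)\le-(\omega-1)\kappa d^2/2$. Align it and put $\eta=n^{-1/2}\max_i|Z_i|$. If $\eta\le1$, then (7) and (12), with $I=\emptyset$, give
$$F(w)-F(\tilde w)\ge-C_r\eta d^2-o(d^2).$$
Fixing one value of $r$, we conclude that $\eta\ge c$. The nodes outside $B$ have bounded positions, so the fitted cloud has diameter at least $c\sqrt n$. This gives both lower bounds. The last claim follows from $r^2|B|\le N\le C_rd$ and Lemma 2.

**Part (b).** Fix $r$, and suppose that a near-minimizer has $\operatorname{err}(w)\le\epsilon$. Its aligned version has $N=o(n)$, so it differs from the version attaining $\operatorname{err}(w)$ by a rigid motion of size $O(\epsilon)$. For small $\epsilon$ it therefore has $B=\emptyset$.

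Now (4) and (7)–(10) give $dN\le C_r(q_0+N)$, so $N=o(q_0)$. Applying (8)–(10) again gives $G(w)-G(\tilde w)\le o(q_0)$. Thus $F(w)\ge F(\tilde w)-o(q_0)$, which contradicts Lemma 6. ∎

### A.7 Proof of Theorem 3

**Step 1: Exactly One Node Is Ejected.** Let $1<\omega\le2$, and let $w$ be a near-minimizer. By Theorem 2, $m\ge1$. Combining Lemma 5 with (4), Lemma 1(a) on $I$, and (9) and (10) on $I^c$, we get
$$m(\kappa-Cr)\le C\log(2+2m).$$
So $m$ is bounded independently of $r$, and (14) gives $\Phi(x_I)-m/4\le C(\omega-1+r)$.

Let $M$ be a large constant, to be fixed in Step 4. By Proposition 1, we can choose $\omega_0$ and $r$ so that $|\sum_I\nu_ix_i|>M$ for every unit vector $\nu$. If $m\ge2$, then since $k=1$ some unit $\nu$ has $\sum_I\nu_iZ_i=0$, which makes that norm $O(n^{-1/2})$. Hence $I=\{i\}$. Writing $R=|Z_i|$,
$$\chi:=|x_i|>M,\qquad\chi\asymp R/\sqrt n .$$

**Step 2: The Other Parameters.** By (F2) and (11), every node has at least $cd$ neighbors and $cd$ non-neighbors $l'$ with $|w_{l'}|\le C_r$. The bound $\Xi\le C_rd^2$ then gives $|a_l|\le C_rT$ for $l\in X\setminus I$, and $|a_i|\le C_rR$. In particular,
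$$\sum_{l\in B\setminus I}|w_l|\le C_rT. \tag{15}$$

The same bound on $\Xi$, with (F3), shows that the fitted active coefficients are consistent and that their loss at node $i$ is at most $C_rd^2$. Since $R\ge c\sqrt n\gg d^2$, it follows that $y_{ij}\beta_jZ_i>0$ for all $j\in S$. By (13), the noise coefficients satisfy $\sum_{j\notin S}|\beta_j|\le Cd^2/\sqrt n$ and $\max_{j\notin S}|\gamma_j|=o(1)$.

Suppose now that $w$ is a minimizer. With its fitted coefficients, it is a stationary point of $L=L_A+\Lambda L_Y$. We show that $Z_i\,\partial L/\partial Z_i<0$. By the sign condition just proved, the active covariates contribute nonpositively to this derivative.

**Step 3: The Network Contribution.** Put $g_{ll'}=P_{ll'}-A_{ll'}$. Stationarity in $a_l$ gives $\sum_{l'}g_{ll'}=0$, and so
$$\sum_{l'}|g_{ll'}|=2\sum_{l'}A_{ll'}|g_{ll'}|\le Cd .$$
For $l\ne i$, stationarity in $Z_l$ and (15) now give $|g_{il}|\le C_rT/R<1/2$. Hence $g_{il}\theta_{il}\le0$. The displayed identity, applied to row $i$, gives $\sum_l|g_{il}|\le C_rdT/R$. Using $\sum_lg_{il}=0$ and (15),
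$$Z_i\frac{\partial L_A}{\partial Z_i}=\sum_lg_{il}(\theta_{il}-a_l)\le\sum_l|g_{il}||a_l|\le\frac{C_rT^2}{R}.$$

**Step 4: The Noise Contribution.** For $j\notin S$, let $t_j=y_{ij}x_i^\top b_j$, $p_j=(1+e^{t_j})^{-1}$ and $\zeta_j=\zeta_j^{I^c}$. Covariate $j$ contributes $-p_j(t_j-y_{ij}\gamma_j)$ to $Z_i\,\partial L_Y/\partial Z_i$. Stationarity in $b_j$ reads
$$p_jy_{ij}x_i=\nabla V_{I^c}(b_j)-\zeta_j. \tag{16}$$
Since $\nabla^2V_{I^c}\preceq C\,\mathrm{Id}$, (13) gives $p_j\chi\le C(1+|\zeta_j|)$. For a small constant $c_1$ and large $M$, every $j$ with $|\zeta_j|\le c_1\chi$ therefore has $t_j\ge2$ and contributes at most $-p_j$.

By the uniform convergence in the proof of Lemma 4, at least $cd^2$ indices have $|\zeta_j|\le3$ and $y_{ij}x_i^\top\zeta_j\le-\chi$. For these, $\nabla V_{I^c}(b_j)=b_j+o(1)$. Taking the inner product of (16) with $y_{ij}x_i/\chi$ gives $p_j\chi\ge1/2$. Together they contribute at most $-cd^2/\chi$.

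An index with $|\zeta_j|>c_1\chi$ contributes at most $\ell(t_j)+1\le C|\zeta_j|^2$, because its total gain is nonnegative. By (9), (11) and (15), $\zeta_j=\tilde\zeta_j+\rho_j+o(1)$ with $\sum_j|\rho_j|^2\le C_rd$. For such an index, either $|\tilde\zeta_j|$ or $|\rho_j|$ is at least $|\zeta_j|/3$. These indices thus contribute at most
$$\frac C{\chi^2}\sum_j|\tilde\zeta_j|^4+\frac C\chi\sum_j|\rho_j|^3\le\frac{Cd^2}{\chi^2}+\frac{C_rd^{3/2}}\chi .$$
For large $M$, chosen independently of $r$, the noise contribution is therefore at most $-cd^2/\chi$. Altogether,
$$Z_i\frac{\partial L}{\partial Z_i}\le\frac{C_rd^2\log^2n-cd^2\sqrt n}{R}<0 .$$
This contradicts stationarity, so no minimizer exists.

**Step 5: Minimizing Sequences.** If $R$ stayed bounded along a subsequence of an aligned minimizing sequence, Step 2 would bound all parameters, and a limit point would be a minimizer. Hence $R\to\infty$, while the other positions are bounded by $T$. This proves part (a).

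The statistic in (1) equals $R|Y_{ij}-\bar Y_j|/n+O(T)$. With probability tending to one, no column of $Y$ is constant, so this diverges for every $j$. The standard deviation of the positions is asymptotic to $R\sqrt{n-1}/n$. After rescaling, the statistic therefore has limit superior at most $(n-1)^{-1/2}<2n^{-1/2}$. This proves part (b). ∎
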